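# SHORT MONOTONE PATHS FROM EVERY VERTEX IN EXTENSIONS OF SIMPLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

## Introduction

A polytope is of *class* $(d,n)$ if it has dimension $d\geq 1$ and exactly $n$ facets, and it is *simple* if every vertex lies on exactly $d$ facets. An *extension* of a polytope $F$ is a polytope $P$ together with an affine map $\pi$ of $P$ onto $F$. An *objective* is a real affine function $c$ on $F$; on an extension, the same letter denotes $c\circ\pi$. An edge path is *increasing* if $c$ increases strictly along each of its edges, and a vertex is *optimal* if $c$ attains its maximum there. For standard facts about polytopes and linear programming, see [3] and [11].

The *monotone diameter of $P$ over $F$*, written $\mu(P,F)$, is the least $D$ such that, for every objective and every vertex of $P$, some increasing path of at most $D$ edges leads from that vertex to an optimal one. For the identity extension we write $\mu(F)$. When $P$ is simple, $\mu(P,F)$ is the worst-case number of pivots that an ideal pivot rule needs on $P$ in order to solve a linear program over $F$.

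The monotone Hirsch conjecture asserted that $\mu(F)\leq n-d$. It was disproved by Todd [12], and its undirected form by Santos [10]. Kalai [6] proved a quasipolynomial upper bound, and we know of no polynomial one.

At the end of his paper on polytope pairs, Klee [7] suggested changing the polytope. He hoped for an easily computed simple extension of $F$ whose combinatorial structure would help in solving linear programs over $F$. If $F$ has the facet inequalities $a_i\cdot x\leq b_i$, his candidates were the *Kirkman polytopes*

$$\{(x,y):\ a_i\cdot x+t_iy\leq b_i\ \ (1\leq i\leq n),\ \ y\geq 0\},\qquad t\geq 0,\ t\neq 0. \tag{1}$$

We ask whether some small simple extension has small monotone diameter over $F$. Both requirements matter. A simplex with one vertex for each vertex of $F$ gives $\mu=1$, but may have exponentially many facets. The join of $F$ with itself has $2n$ facets and also gives $\mu=1$, but it is so degenerate that choosing the right edge is the original problem.

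The closest earlier work is that of Kaibel and Kukharenko [4], who study the polytopes (1) under the name of rock extensions. Under a nondegeneracy hypothesis they choose $t$ so that the undirected diameter is at most $2(n-d)$. They also modify the construction to obtain short monotone paths from a specially chosen starting vertex. Black and Steiner [2] build on this to find undirected paths of linear length in polynomial time. In a different relaxation, where edges are replaced by circuit steps, Natura [9] has proved a polynomial monotone bound. The following result concerns edge paths from arbitrary starting vertices.

**THEOREM 1.** *Let $F$ be a simple polytope of class $(d,n)$, and let $m=\min\{d,n-d\}$. Then $F$ has a simple extension $P$ with at most $51n+63$ facets such that*

$$\mu(P,F)\leq 27m+26 .$$

*Moreover, some face of $P$ is mapped isomorphically onto $F$.*

Thus, after passage to one simple extension of linear size, the monotone Hirsch bound holds up to a constant factor for all objectives on $F$. Indeed $O(d)$ pivots suffice, however large $n$ may be. For extensions of linear size the order of the bound is best possible.

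**THEOREM 2.** *There is an absolute constant $\kappa>0$ with the following property. For $2\leq d<n$ there is a simple polytope $F$ of class $(d,n)$ such that, for every $K\geq 1$, each simple extension $P$ of $F$ with at most $Kn$ facets has*

$$\mu(P,F)\geq \frac{\kappa\,\min\{d,n-d\}}{\log 2K}.$$

**COROLLARY.** *If the simple polytope $F$ is given by rational facet inequalities, an extension $P$ as in Theorem 1 can be computed in polynomial time. Given a rational objective and any vertex of $P$, an increasing path of at most $27m+26$ edges to an optimal vertex can also be computed in polynomial time.*

These results do not bound $\mu(F)$ itself, and they say nothing about linear functions on $P$ that do not come from $F$. The path in the Corollary is found with the help of a polynomial algorithm for linear programming, so it does not provide a new such algorithm. The hypothesis that $F$ is simple cannot be omitted, because some polytopes have no simple extension of polynomial size (Kaibel and Walter [5]).

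Section 1 constructs simple polytopes in which cutting hyperplanes can be switched on and off. Section 2 uses them to carry a point almost straight from any vertex of $F$ to an optimal one. The resulting paths are nondecreasing, but the objective is constant on many of their edges. Section 3 converts such paths into increasing ones and completes the proof of Theorem 1. Section 4 proves Theorem 2 and shows that the polytopes (1) cannot serve in Theorem 1. Section 5 treats computation.

The lifting of a subdivision by a convex piecewise linear function, used in sections 1 and 3, is standard. Section 3 also uses a deformed product in the manner of [8] and [1], and a tilted prism appears for a related purpose in [4].

## 1. Optional walls

Call a system of linear inequalities *nondegenerate* if, at each of its solutions, the linear parts of the tight inequalities are linearly independent. If the solution set is nonempty and bounded, it is a simple polytope of full dimension. A point at which exactly $j$ inequalities are tight is then relatively interior to a face of codimension $j$. The facet inequalities of a simple polytope form a nondegenerate system.

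Let $W$ be a polytope defined by such a system, and let $h_1,\dots,h_M$ be nonconstant affine functions, where $M\geq1$. Their zero sets will be called *walls*. The walls are in *general position* if, at each point of $W$, the linear parts of the tight inequalities and of the vanishing $h_j$ are together independent. For given linear parts, this can fail only when the constant terms of the $h_j$ satisfy one of finitely many nontrivial linear equations. We assume general position.

For a set $S$ of walls, let $W_S$ be the subdivision of $W$ by the members of $S$. Its vertices are the points that lie on $\dim W$ of the facets of $W$ and walls in $S$. The relatively interior points of its edges lie on one fewer.

Fix a positive integer $s$. A *state* is a pair $(p,S)$ in which $|S|\leq s$ and $p$ is a vertex of $W_S$.

**LEMMA 1.** *If $W$ is defined by $N$ inequalities, it has an extension $R$, defined by a nondegenerate system of $N+3M+1$ inequalities, in which each state $(p,S)$ is represented by a vertex over $p$, and:*

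(i) *every other vertex of $R$ is adjacent to a state with the same image in $W$;*

(ii) *states $(p,S)$ and $(p',S)$ are adjacent whenever $[p,p']$ is an edge of $W_S$;*

(iii) *states $(p,S)$ and $(p,S\cup\{j\})$ are adjacent whenever $j\notin S$.*

*Proof.* Scale the $h_j$ so that $|h_j|\leq 1/(4M)$ on $W$. Let $R$ consist of the pairs $(p,w)\in W\times\mathbb R^M$ such that

$$w_j\geq 0,\quad w_j\leq 1+h_j(p),\quad w_j\leq 1-h_j(p)\quad(1\leq j\leq M),\qquad \sum_j w_j\leq s+\tfrac12 .$$

Say that $j$ is *off* if $w_j=0$, *on* if $w_j=1-|h_j(p)|$, and *intermediate* otherwise. At most $s$ indices are on. If the last inequality is tight, some index is intermediate, since otherwise $\sum w_j$ is within $1/4$ of an integer.

Consider a linear dependence among the inequalities tight at a point. The last inequality has coefficient zero, because an intermediate $w_j$ occurs in no other tight inequality. If just one of the three inequalities belonging to $j$ is tight, its coefficient must then be zero too. If two are tight, then $h_j(p)=0$ and their coefficients are opposite, so they contribute a multiple of $h_j$. General position now shows that the dependence is trivial. Hence the system is nondegenerate.

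Let $S$ be the set of indices that are on at $(p,w)$, and let $i$ be the number of intermediate indices. Let $k\leq\dim W$ be the number of facets of $W$ and walls in $S$ that contain $p$. The number of tight inequalities is $M-i+k$, or one more if the last inequality is tight. Hence the vertices of $R$ are of two kinds. Those with $i=0$ and $k=\dim W$ represent the states. The others have $i=1$, $k=\dim W$, and the last inequality tight.

Lowering the intermediate coordinate to zero gives the edge required in (i). For (ii), keep the indices in $S$ on and the others off while $p$ moves along the edge of $W_S$. For (iii), vary $w_j$ alone. In each case we obtain a segment along which exactly $M+\dim W-1$ inequalities are tight. ∎

**LEMMA 2.** *Let $(p,S)$ be a state and $c$ an affine function on $W$. There is a path in $R$ of at most $2|S|$ edges from $(p,S)$ to a state $(p',\varnothing)$, along which $c$ does not decrease. Its image lies in the smallest face of $W$ containing $p$.*

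*Proof.* Use induction on $|S|$. A wall of $S$ that misses $p$ can be removed by (iii). Suppose therefore that all walls of $S$ contain $p$, and choose $j\in S$.

The other walls of $S$ and the facets through $p$ determine a line. Its intersection with $W$ is a segment having $p$ in its relative interior, and the two halves of this segment are edges of $W_S$. Follow a half on which $c$ does not decrease. Its far end is a vertex of $W_{S\setminus\{j\}}$, so one more edge removes $j$. ∎

## 2. Nondecreasing paths

**PROPOSITION 1.** *Let $F$ and $m$ be as in Theorem 1. Then $F$ has an extension $R$, defined by a nondegenerate system of at most $11n+5$ inequalities, with the following property. For every objective, each vertex of $R$ is joined to an optimal vertex by a nondecreasing path of at most $9m+6$ edges. Some face of $R$ is mapped isomorphically onto $F$.*

The proof occupies this section. We add an auxiliary point $z$ which can be made to move approximately along the ray $\{\lambda v:\lambda\geq0\}$, for any vertex $v$ of $F$. Walls that couple $z$ to a point $x\in F$ then pull $x$ approximately along $(1-\lambda)u+\lambda v$.

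Use the $n$ slacks as coordinates, so that

$$F=\{x\in L:\ x\geq 0,\ \ell(x)=1\},$$

where $L$ is a $(d+1)$-dimensional subspace of $\mathbb R^n$ and $\ell$ is a linear functional on $\mathbb R^n$. For a vertex $v$, let $B(v)=\{i:v_i=0\}$. Since $F$ is simple, the $x_i$ with $i\in B(v)$ are affine coordinates on $\operatorname{aff}F$. Together with $\ell$ they are linear coordinates on $L$.

We choose a simplex $Z$, with points denoted by $z$, and a family of walls called *rails*.

*Case 1: $d\leq n-d$.* Let $Z$ be a simplex in $L$ whose interior contains $\operatorname{conv}(\{0\}\cup 2F)$. The rails are $z_i=0$ for $1\leq i\leq n$.

*Case 2: $d>n-d$.* Let $Z=\{z\in\mathbb R^n:z\geq0,\ \sum z_i\leq C\}$, where $C$ exceeds the maximum of $\sum z_i$ on $2F$. The rails are $n-d-1$ independent homogeneous equations defining $L$.

In both cases put $W=F\times Z$. For a small $\delta>0$, add the following walls:

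$$\begin{aligned}
&\text{the }\textit{gate} && \ell(z)=\delta^3,\\
&\text{the }\textit{early links} && z_k-x_k=\delta^2\quad(1\leq k\leq n),\\
&\text{the }\textit{late links} && z_k-x_k=\delta\quad\ \,(1\leq k\leq n).
\end{aligned}$$

Now change the constant term of every wall, including the rails, by at most $\delta^4$, so as to obtain general position. All constants implied below by $O(\cdot)$ are independent of the objective, as is the required smallness of $\delta$.

Let $R$ be given by Lemma 1 with $s=2m+1$, and map it to $F$ by the coordinate $x$. The polytope $W$ has at most $2n+1$ facets and there are at most $3n+1$ walls, so $R$ has at most $11n+5$ inequalities. Fixing $z$ at a vertex of $Z$ and switching all walls off gives a face isomorphic to $F$.

Fix an objective $c$ and a vertex of $R$. By Lemmas 1 and 2, a nondecreasing path of at most $1+2s=4m+3$ edges leads to a state $((u,z_0),\varnothing)$, where $u$ and $z_0$ are vertices of $F$ and $Z$. If $u$ is optimal we are done. Otherwise let $v$ be an optimal vertex of $F$, and put

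$$I=B(u)\cap B(v),\qquad U=B(u)\setminus I,\qquad V=B(v)\setminus I .$$

Then $|U|=|V|\leq m$.

We first put $z$ in position. Let $S_0$ consist of the gate and, in Case 1, the rails indexed by $B(v)$, or in Case 2, all the rails. Thus $|S_0|\leq m+1$. There is a unique point $a$ in the ambient space of $Z$ that lies on these rails, has $\ell(a)=0$, and in Case 2 also has $a_i=0$ for $i\in B(v)$. Its coordinates are $O(\delta^4)$.

Write $z=a+y$ with $y\in L$. For $i\in B(v)$, the equation $y_i=0$ then describes a rail in Case 1 and a facet of $Z$ in Case 2. In Case 2 every such $z$ lies on all the rails.

Let $\lambda_0=\delta^3+O(\delta^4)$ be the constant of the gate, and let $z^*=a+\lambda_0v$. Then $((u,z^*),S_0)$ is a state. By Lemma 2 it is joined, over the face $\{u\}\times Z$, to a state $((u,z_1),\varnothing)$ by at most $2m+2$ edges. Since $Z$ is a simplex, $z_0$ and $z_1$ are equal or adjacent. Reversing the path, we reach $((u,z^*),S_0)$ from $((u,z_0),\varnothing)$ in at most $2m+3$ edges, with $c$ constant throughout.

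Next we choose the links. On $\operatorname{aff}F$ write

$$c(x)=c(u)+\sum_{k\in B(u)}\alpha_kx_k=c(v)-\sum_{i\in B(v)}\beta_ix_i . \tag{2}$$

All $\beta_i$ are nonnegative, because $v$ is optimal. For each $k\in U$, switch on the early link if $\alpha_k>0$ and the late link otherwise. This takes at most $m$ edges and produces a set $S$ of at most $s$ walls.

The chosen link for $k$ has an equation $y_k-x_k=b_k$, where $b_k$ is $\delta^2+O(\delta^4)$ or $\delta+O(\delta^4)$ respectively. Extend these numbers to the unique vector $b\in L$ with $\ell(b)=0$ and $b_i=0$ for $i\in I$. Its coordinates are $O(\delta)$.

Writing $t_+=\max\{t,0\}$, define $x(\lambda)\in\operatorname{aff}F$ and $y(\lambda)\in L$ by

$$x_k=(\lambda v_k-b_k)_+\ \ (k\in B(u)),\qquad y=\lambda v\qquad\text{for }\lambda\leq\tfrac12, \tag{3}$$

$$x_i=((1-\lambda)u_i-b_i)_+\ \ (i\in B(v)),\qquad y=x-(1-\lambda)u+b\qquad\text{for }\lambda\geq\tfrac12. \tag{4}$$

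Near $\lambda=1/2$ both formulas give $x=(1-\lambda)u+\lambda v-b$ and $y=\lambda v$. The curve is therefore piecewise linear, with a break at $b_k/v_k$ for each $k\in U$ and at $1-b_i/u_i$ for each $i\in V$.

For small $\delta$, the breaks belonging to $U$ exceed $\lambda_0$ and are $O(\delta)$, and those of the early links precede those of the late links. The breaks belonging to $V$ are $1+O(\delta)$. Let $\lambda_1$ be the last break, and restrict $\lambda$ to $[\lambda_0,\lambda_1]$. The curve $(x,a+y)$ starts at $(u,z^*)$, and $x(\lambda_1)=v$. Throughout,

$$x=(1-\lambda)u+\lambda v+O(\delta),\qquad y=\lambda v+O(\delta),\qquad \ell(y)=\lambda. \tag{5}$$

We check that this curve is an edge path of $W_S$. Formulas (3)–(5) give the following.

- For $i\in I$, we have $x_i=y_i=0$ throughout.
- For $k\in U$, we have $x_k=0$ and $y_k-x_k<b_k$ before the break, and $x_k>0$ and $y_k-x_k=b_k$ after it.
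- For $i\in V$, we have $y_i=0$ and $x_i>0$ before the break, and $x_i=0$ and $y_i>0$ after it.

The remaining coordinates of $x$ are positive by (5), and the gate is met only at $\lambda_0$. In Case 1, $z$ stays in the interior of $Z$. In Case 2 we have $\sum z_i<C$, and $z_j>0$ for $j\notin B(v)$. The latter follows from (5) when $\lambda\geq1/2$, and from $z_j\geq\lambda_0v_j-O(\delta^4)$ when $\lambda\leq 1/2$.

So the curve lies in $W$. Between breaks, the list above provides $2|I|+|U|+|V|=2d$ equations, to which the $n-d-1$ rails are added in Case 2. In each case the curve lies on exactly $\dim W-1$ facets and walls of $S$, with a further incidence at $\lambda_0$ and at each break. It is therefore a path of at most $2m$ edges of $W_S$, and Lemma 1 lifts it to $R$.

Finally, consider the objective. For $\lambda\leq1/2$, its slope is $\sum\alpha_kv_k$, summed over those $k\in U$ whose breaks have been passed. The positive terms enter first. Hence the slope is nonnegative until all of them have entered, and from then on it is at least

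$$\sum_{k\in U}\alpha_kv_k=c(v)-c(u)>0 .$$

For $\lambda\geq1/2$, each $x_i$ with $i\in B(v)$ is nonincreasing, so $c$ is nondecreasing by (2).

The whole path has at most $(4m+3)+(2m+3)+m+2m=9m+6$ edges. This proves Proposition 1. ∎

## 3. Increasing paths

The simplex method does not traverse an edge on which the objective is constant. The next result removes the need for such edges. The idea is to push a facet slightly inward, in a direction that improves the objective, and to collect the gain in many small portions, one for each level edge.

**PROPOSITION 2.** *Let $R$ be a polytope defined by a nondegenerate system of $N$ inequalities, and let $D$ be a positive integer. Then $R$ has a simple extension $P$ with at most $3N+4D+24$ facets and with the following property. If $c$ is an affine function on $R$ such that each vertex of $R$ is joined to an optimal vertex by a nondecreasing path of at most $D$ edges, then each vertex of $P$ is joined to an optimal vertex by an increasing path of at most $3D+8$ edges. Some face of $P$ is mapped isomorphically onto $R$.*

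*Proof.* Let $R$ be given by $\sigma_k(x)\geq0$ for $1\leq k\leq N$, and let $R_y$ be given by $\sigma_k(x)\geq y_k$. By nondegeneracy there is an $\varepsilon>0$ such that, for every $y\in[0,4\varepsilon]^N$, the polytopes $R_y$ and $R$ have the same sets of simultaneously tight inequalities. Corresponding edges then have the same direction.

Let $Q$ consist of the points $(x,p,q,\tau)$, with $p,q\in\mathbb R^N$, such that

$$\begin{gathered}
\sigma_k(x)\geq\varepsilon(p_k+q_k)\quad(1\leq k\leq N),\qquad -1\leq\tau\leq1,\\
p\geq0,\quad \sum p_k\leq 2+\tau,\qquad q\geq 0,\quad \sum q_k\leq 2-\tau .
\end{gathered}$$

These $3N+4$ inequalities form a nondegenerate system. The polytope $Q$ is combinatorially the product of $R$, two $N$-simplices and a segment, and the coordinate $x$ maps it onto $R$.

A *position* is a triple $\xi=(r,k,l)$, where $r$ is a vertex of $R$ and $k,l\in\{0,\dots,N\}$. Let $e_1,\dots,e_N$ be the unit vectors and $e_0=0$. For $-1\leq\tau\leq1$, let $\xi(\tau)$ be the point of $Q$ at which $p=(2+\tau)e_k$, $q=(2-\tau)e_l$, and $x$ is the vertex of $R_{\varepsilon(p+q)}$ corresponding to $r$. As $\tau$ varies, $\xi(\tau)$ describes an edge of $Q$. All other edges lie in the facets $\tau=\pm1$.

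A *move* $\xi\to\xi'$ changes $k$, or changes $l$, or replaces $r$ by an adjacent vertex. The edges belonging to $\xi$ and $\xi'$ are then opposite sides of a quadrilateral face of $Q$. In particular, the direction of $\xi'(\tau)-\xi(\tau)$ does not depend on $\tau$.

Put $T=2D+10$. Choose a linear function $g$ that vanishes on none of these directions, and scale it so that $|g|<1/T$ on $Q$. Define

$$\varphi_j=\tau+1-\frac{2j}{T}-(-1)^jg\qquad(0<j<T).$$

On $Q$ we have $\varphi_1>\dots>\varphi_{T-1}$. Each $\varphi_j$ is negative where $\tau=-1$ and positive where $\tau=1$. Let $\xi^j$ be its zero on the edge belonging to $\xi$, and put $\xi^0=\xi(-1)$ and $\xi^T=\xi(1)$.

The hyperplanes $\varphi_j=0$ subdivide $Q$. The vertices of the subdivision are the points $\xi^j$. Its edges are the segments $[\xi^j,\xi^{j+1}]$ and, for each move, the segments $[\xi^j,\xi'^j]$. On $Q$ define

$$f=\sum_{0<j<T}(\varphi_j)_+=\max_{0\leq i<T}\ \sum_{j=1}^{i}\varphi_j .$$

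Choose $\Omega>\max_Q f$, and let

$$P=\{(\zeta,\omega):\ \zeta\in Q,\ |\omega|\leq\Omega-f(\zeta)\}.$$

This adds $2T$ inequalities, for a total of $3N+4D+24$.

At most two of the new inequalities are tight at any point, and when two are tight their difference is some $\pm\varphi_j$. A dependence among tight inequalities would thus force $\varphi_j$ to vanish on a face of $Q$, and hence at a vertex of $Q$, which is impossible. So $P$ is simple. The face on which $p=q=0$, $\tau=-1$ and $\omega=\Omega$ is mapped isomorphically onto $R$.

Every vertex of $P$ lies on one of the two sheets $\omega=\pm(\Omega-f)$, and each sheet is a copy of the subdivision of $Q$. It is therefore enough to find the required paths in that subdivision.

Now let $c$ be given. For each vertex $r$ of $R$, write

$$c=c(r)+\sum_k\bar c_k(r)\,\sigma_k,$$

where $\bar c_k(r)=0$ unless $\sigma_k(r)=0$, and put $\bar c_0(r)=0$. The vertex $r$ is optimal exactly when no $\bar c_k(r)$ is positive. For $\xi=(r,k,l)$,

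$$c(\xi(\tau))=c(r)+\varepsilon(2+\tau)\,\bar c_k(r)+\varepsilon(2-\tau)\,\bar c_l(r). \tag{6}$$

Let $\Delta(\xi)=\varepsilon(\bar c_k(r)-\bar c_l(r))$ be the derivative of this expression with respect to $\tau$.

Call a move *rising* or *level* according as $c(\xi'(\tau))-c(\xi(\tau))$ is positive or zero. For a move from $r$ to $r'$, this difference has the sign of $c(r')-c(r)$. For a change of $k$ or $l$, it has the sign of the change in the corresponding coefficient $\bar c$.

If $\xi^j=\xi(t)$ and $\xi'^j=\xi'(t')$, then

$$c(\xi'^j)-c(\xi^j)=\bigl[c(\xi'(t'))-c(\xi(t'))\bigr]+\Delta(\xi)\,(t'-t). \tag{7}$$

For $j=0$ and $j=T$ we have $t'=t$. For $0<j<T$, the function $\varphi_j(\xi'(\tau))$ increases with $\tau$, and its value at $t$ is $-(-1)^jg(\xi'(t)-\xi(t))$. Thus $t'-t$ is nonzero, and for a fixed move its sign alternates with $j$. This yields three rules for making moves from $\xi^j$.

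(A) *A rising move can always be made by an increasing path of at most two edges, changing $j$ by at most one.* If the last term of (7) is nonnegative, make the move directly. Otherwise $0<j<T$ and $\Delta(\xi)\neq0$. First change $j$ by one in the direction that increases $c$. The last term of (7) is then nonnegative.

(B) *If $\Delta(\xi)>0$ and $1\leq j\leq T-2$, a rising or level move can be made by an increasing path of at most two edges, raising $j$ by zero or one.* Indeed, $t'>t$ for one of the indices $j$ and $j+1$, and the edge from $\xi^j$ to $\xi^{j+1}$ is increasing.

(C) *If $l=0$ and $\operatorname{sign}\bar c_{k'}(r)>\operatorname{sign}\bar c_k(r)$, then $k$ can be replaced by $k'$ along one increasing edge, without changing $j$.* This follows from (6), by comparing both values with $c(r)$.

Start now at any vertex $\xi^j$. We may assume $j\leq T/2=D+5$, since in the other case we reverse $\tau$ and exchange the roles of $k$ and $l$. In the following steps, $(r,k,l)$ always denotes the current position.

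1. If $\bar c_l(r)>0$, use (A) to move $r$ along the edge of $R$ that leaves the facet $\sigma_l=0$. In either case we now have $\bar c_l(r)\leq0$. If $r$ is optimal, use (A) to replace by $0$ each of $k,l$ whose coefficient is negative. By (6) we have then finished, after at most six edges.

2. Otherwise use (A), if necessary, to choose $k$ with $\bar c_k(r)>0$. Now $\Delta>0$. If $j=0$, pass to $j=1$.

3. If $l\neq0$, replace $l$ by $0$ using (B).

4. Follow a nondecreasing path of at most $D$ edges in $R$ from $r$ to an optimal vertex, stopping at the first optimal vertex met. Before each edge use (C), if necessary, to make $\bar c_k(r)>0$. Then $\Delta>0$, and the edge can be traversed by (B).

5. If $\bar c_k(r)<0$ at the end, replace $k$ by $0$ using (C). By (6) the vertex reached is optimal.

After step 2 we have $1\leq j\leq D+7$. Rule (B) is used at most $D+1$ times, so it is always applied with $1\leq j\leq 2D+7\leq T-2$. The number of edges is at most $2+3+2+3D+1=3D+8$. ∎

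*Proof of Theorem 1.* Apply Proposition 2 to the polytope $R$ of Proposition 1, with $N\leq 11n+5$ and $D=9m+6$. The paths have at most $27m+26$ edges. The number of facets is at most $33n+36m+63$, which is at most $51n+63$ because $m\leq n/2$. The assertion about a face follows from the corresponding assertions in the two propositions. ∎

## 4. Lower bounds

*Proof of Theorem 2.* Put $m=\min\{d,n-d\}$, so that $n/m\geq2$. There is a simple polytope $F$ of class $(d,n)$ with at least $(n/m)^{m/3}$ vertices. For $n\leq2d$, take a product of $m$ simplices of nearly equal dimensions, which has at least $\lfloor n/m\rfloor^m$ vertices. For $n>2d$, take the dual of a cyclic polytope, whose number of vertices is at least

$$\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}\geq (n/d)^{\lfloor d/2\rfloor}\geq (n/d)^{d/3}.$$

Let $P$ be a simple extension of $F$ with at most $Kn$ facets. Put $D=\mu(P,F)\geq1$ and $\theta=2D/m$. We may assume $\theta\leq1$.

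Fix a vertex $p$ of $P$. Each vertex of $F$ is the only maximizer of some objective, so it is the image of a vertex within distance $D$ of $p$. Since $P$ is simple, the set of facets through such a vertex differs from the set through $p$ in at most $2D$ members. Hence

$$(n/m)^{m/3}\leq\sum_{i\leq 2D}\binom{\lfloor Kn\rfloor}{i}\leq\Bigl(\frac{eKn}{2D}\Bigr)^{2D}.$$

Take binary logarithms and divide by $m\log_2(n/m)$, which is at least $m$. This gives

$$\tfrac13\leq\theta\log_2(2eK)+\theta\log_2(1/\theta).$$

One of the two terms on the right is at least $1/6$. In either case $\theta$ is at least an absolute positive constant divided by $\log 2K$. ∎

The next result shows why the single extra variable of (1) is not enough.

**PROPOSITION 3.** *Let $G$ be a simple polytope and $F=G\times G$. Every extension $P$ of the form (1), with $\pi(x,y)=x$, has $\mu(P,F)\geq\mu(G)$.*

*Proof.* Some $t_i$ is positive, and $y=0$ at all points of $P$ over the corresponding facet of $F$. That facet has a face $G'$ affinely isomorphic to $G$, and $\pi^{-1}(G')=G'\times\{0\}$.

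Take any objective on $G'$ and extend it to $F$. Add a large multiple of an affine function that vanishes on $G'$ and is negative on the rest of $F$. Every vertex of $P$ outside $G'\times\{0\}$ then has a smaller value than every vertex inside. An increasing path that starts in this face therefore stays in it. ∎

Taking $G$ to be a polygon, we see that Kirkman polytopes admit no bound independent of $n$, even for $d=4$. Moreover, if every simple polytope had an extension (1) of polynomial monotone diameter, then $\mu(G)$ itself would be polynomially bounded for all simple $G$.

Theorem 1 asserts the existence of short increasing paths, and no extension can in general make all of them short.

**PROPOSITION 4.** *If $F$ has an increasing path of $D$ edges, then every extension of $F$ has an increasing path of at least $D$ edges for the same objective.*

*Proof.* Let $[u,u']$ be an increasing edge of $F$. Its inverse image is a face of the extension, on which the objective is maximized exactly over $u'$. From any vertex over $u$, an increasing path in this face leads to a vertex over $u'$. Concatenate these paths. ∎

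In particular, every extension of a Klee–Minty cube [8] has increasing paths whose length is exponential in $d$.

## 5. Simple extensions and linear programming

*Proof of the Corollary.* We use the standard bounds on subdeterminants and vertices of rational systems [11]. We also use the fact that a nonzero rational polynomial of encoding length $b$ has no positive root below $2^{-O(b)}$. The parameters are chosen in a bounded number of stages, each of encoding length polynomial in that of the preceding data.

A bound on the coordinates of $F$ gives $Z$. The requirements on $\delta$ in section 2 involve only this simplex, the positive coordinates of vertices, and the inverses of the coordinate systems defining $a$ and $b$. They therefore hold for all $\delta$ below a computable number of polynomial length.

To obtain general position, add $\eta^j$ to the constant of the $j$th wall. Each equation to be avoided becomes a nonzero polynomial in $\eta$ of polynomial length, so one sufficiently small $\eta<\delta^4$ of polynomial length avoids all of them.

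In section 3, it suffices to take $\varepsilon$ so small that the perturbed solution of each feasible basis of $R$ satisfies the other perturbed inequalities strictly. For $g$, take a multiple of the linear function with coefficients $\eta',\eta'^2,\dots$, where $\eta'$ is small. The subdeterminant bounds supply $\varepsilon$, $\eta'$, the scale factors and $\Omega$. No enumeration of vertices is needed at any stage.

Given an objective and a starting vertex, compute an optimal vertex $v$ of $F$ by a polynomial algorithm for linear programming. Each step in sections 1–3 is then determined by solving linear systems, comparing signs and performing ratio tests. ∎

The system defining $P$ is nondegenerate, so every edge of these paths is one nondegenerate pivot of the simplex method. For linear programs over a simple polytope, the possible lack of short pivot sequences can thus be removed by one reformulation of linear size, made before the objective and the starting basis are known. Our choice of the pivots, however, uses knowledge of an optimal vertex. This leaves the following question.

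*Does every simple polytope have a simple extension of polynomial size on which some classical rule, such as steepest edge or greatest improvement, needs only polynomially many pivots from every vertex, for every objective?*

Since $F$ occurs as a face of our $P$, we have $\mu(P)\geq\mu(F)$. A bound valid for all linear functions on an extension would therefore require either a bound on $\mu(F)$ or a different construction.

*Does every simple polytope of class $(d,n)$ have a simple extension $P$ for which both the number of facets and $\mu(P)$ are bounded by a polynomial in $n$?*
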